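# The Full Abstraction Problem for the Well-Founded Semantics of Higher-Order Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the well-founded semantics that Charalambidis, Rondogiannis and Symeonidou gave to higher-order logic programs is fully abstract. The Herbrand universe is the set of natural numbers, and a context is a program that may call a predicate but may not add clauses for it. For predicates defined without quantifiers over predicates, the semantics is fully abstract at every type, provided contexts may use either such quantifiers or infinite databases. For arbitrary predicates and contexts with infinite databases, it is fully abstract up to order three and fails at order four. Indeed, there are two interchangeable predicates whose denotations are equal exactly when the continuum hypothesis holds. No built-in predicates of bounded order restore full abstraction. We restore it at every type, for contexts with infinite databases, by restricting the semantics to countably continuous functions. This leaves the meaning of all first-order predicates unchanged. Finally, we prove that predicates which agree on all definable arguments are interchangeable if databases are allowed or predicate quantifiers are excluded, and that this is false in the remaining case.

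## 1 Introduction

When can one predicate of a higher-order logic program be replaced by another? The aim of an *extensional* semantics is to make the answer simple: a predicate denotes a relation, and only that relation matters. This asks for two things. Predicates with the same denotation should be interchangeable, and interchangeable predicates should have the same denotation. A semantics with both properties is *fully abstract* (Milner 1977; Plotkin 1977).

Extensional higher-order logic programming began with Wadge (1991) and Bezem (1999), and was developed for positive programs by Charalambidis et al. (2013). Negation was first treated with infinitely many truth values (Charalambidis et al. 2014). Rondogiannis and Symeonidou (2017) then showed that the ordinary well-founded model of the ground instantiation is not extensional: two predicates can agree on all ground arguments and still be distinguished by a third. In response, Charalambidis, Rondogiannis and Symeonidou (2018) interpreted every predicate type by Fitting-monotonic three-valued functions and constructed a well-founded model over this hierarchy. We call their construction the *monotone semantics*.

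In the monotone semantics predicates are functions, so equal denotations cannot be distinguished. However, these functions have uncountably many arguments, most of which no program can express. Two questions therefore remain. Do different denotations always produce different behaviour? And if two predicates agree on every argument that can be programmed, are they interchangeable? The second property is known as the *context lemma*. It expresses extensionality in terms of programs alone.

The usual way to answer such questions uses continuity and finite approximations, and the well-founded semantics has neither. We answer both questions over the Herbrand universe of the natural numbers. Write HOL for the language of Charalambidis et al. (2018) and HOL⁻ for its fragment without quantifiers over predicates. The subscript "db" permits arbitrary, possibly infinite, first-order databases. Our contributions are the following:

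- We prove that the monotone semantics is fully abstract at every type for predicates definable in HOL⁻, with contexts taken either from HOL or from $\mathrm{HOL}^-_{db}$ (Theorem 1).
- We define a *countably continuous* semantics. It agrees with the monotone one on all first-order predicates, and it is fully abstract at every type for $\mathrm{HOL}_{db}$ (Theorem 2).
- We prove the context lemma for HOL⁻, $\mathrm{HOL}^-_{db}$ and $\mathrm{HOL}_{db}$ (Theorem 3).
- We show that the restrictions are necessary. In particular, the equality of the monotone denotations of two interchangeable HOL predicates can be equivalent to the continuum hypothesis, and built-ins of bounded order cannot make the monotone semantics fully abstract (Theorem 4).

When predicates and contexts come from the same language, the answers are as follows.

| Language | Context lemma | Full abstraction of the monotone semantics |
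|---|---|---|
| $\mathrm{HOL}^-_{db}$ | holds | holds |
| $\mathrm{HOL}_{db}$ | holds | holds up to order 3, fails at order 4 |
| HOL⁻ | holds | fails at order 2 |
| HOL | fails at order 2 | fails at order 4 |

Section 2 explains the ideas informally, and Sections 3 and 4 give the syntax and the two semantics. Sections 5, 6 and 7 develop the tools, and Section 8 states the main theorems. Section 9 discusses related work and open problems. The proofs, carried out in ZFC, are in the appendices.

## 2 An Intuitive Overview of the Results

Consider the following program:

$$\begin{array}{l}
\mathsf u\leftarrow\ \sim\mathsf u\\
\mathsf{tot}\leftarrow\lambda X.\,\forall N\,(X\,N\ \vee\sim X\,N)\\
\mathsf{none}\leftarrow\lambda X.\,\mathsf u
\end{array}$$

The predicate $\mathsf{tot}$ is true of two-valued relations and undefined elsewhere, while $\mathsf{none}$ is always undefined. They agree on every relation with finitely many defined values, but a context separates them by supplying $\lambda N.\mathsf{true}$. So finite tests are not enough.

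We use *countable* tests instead. A *basic* predicate is given by a countable table whose entries mention only basic predicates. Every basic predicate can be defined from a database. Moreover, every answer of the well-founded model has a transfinite derivation, and a countable part of the derivation can be turned into a derivation built from basic predicates. A context can therefore observe only the behaviour of a predicate on basic arguments.

The remaining question is whether this behaviour determines the denotation. We associate a basic $e(d)$ with an arbitrary argument $d$. From order three onwards $e(d)$ need not approximate $d$, so monotonicity does not suffice. Nevertheless, a predicate defined without predicate quantifiers has the same value at $d$ and at $e(d)$. The difficult part is to show that an undefined answer stays undefined, and for this we pass through four-valued logic.

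Without databases, the countable tests must themselves be computed by programs. We show that HOL⁻ can compute them, by programming the stages of the four-valued construction at higher types.

## 3 The Syntax of Programs and Contexts

Argument types and predicate types are given by $\rho::=\iota\mid\pi$ and $\pi::=o\mid\rho\to\pi$. The *order* of $\iota$ is $0$. The order of $\rho_1\to\cdots\to\rho_n\to o$ is one more than the largest order of a $\rho_i$, and is $1$ if $n=0$.

Terms are built from individual variables, a constant $0$ and a successor symbol, so the Herbrand universe is $\mathbb N$. Expressions are built from variables, predicate constants, $\mathsf{true}$, $\mathsf{false}$ and equations $\approx$ between terms, using application, $\lambda$, $\sim$, $\vee$ and $\exists_\rho$. We regard $\wedge$ and $\forall$ as De Morgan abbreviations. Connectives at higher types are defined pointwise using $\lambda$. A *predicate quantifier* is an $\exists_\pi$.

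A *program* is a finite set of clauses $\mathsf p\leftarrow E_{\mathsf p}$ with closed bodies. By taking disjunctions, we assume that each defined constant has exactly one clause.

**Definition 1.** A *built-in* is a predicate constant that has no clause and has a prescribed value. A *database* is a finite collection of built-ins of order 1 whose values are arbitrary two-valued relations on $\mathbb N$. HOL consists of the programs without built-ins, and HOL⁻ of those that also have no predicate quantifiers. The languages $\mathrm{HOL}_{db}$ and $\mathrm{HOL}^-_{db}$ additionally allow a database.

**Definition 2.** A *context* for type $\pi$ is a program $Q$ that defines a constant $\mathsf{obs}:o$ and may use a constant $\mathsf h:\pi$, for which it has no clause. To place a predicate $\mathsf p$ of a program $P$ in $Q$, rename $\mathsf p$ to $\mathsf h$, rename the other predicate constants of $P$ apart from those of $Q$, and form $P\cup Q$.

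A context may use $\mathsf h$ under negation, pass it as an argument, and recurse through its arguments.

Throughout, $\mathsf u$ has the clause $\mathsf u\leftarrow\ \sim\mathsf u$ and is undefined. We use three abbreviations:

- $\mathrm{total}(X)$ is $\forall\bar N\,(X\bar N\ \vee\sim X\bar N)$, for $X$ of order 1.
- $A\leftrightarrow B$ is $(A\wedge B)\vee(\sim A\ \wedge\sim B)$.
- $G\triangleright V$ is $((G\vee\mathsf u)\wedge V)\ \vee\sim(G\vee\mathsf u)$. Its value is that of $V$ if $G$ is true, and undefined otherwise.

## 4 The Monotone and the Countably Continuous Semantics

Truth values are subsets of $\{t,f\}$: *true* is $\{t\}$, *false* is $\{f\}$, and *undef* is $\emptyset$. The fourth value $\{t,f\}$ is not used before Section 6. The information ordering $\preceq$ is inclusion. Two values *clash* if one contains $t$ and the other contains $f$. Negation exchanges $t$ and $f$. A disjunction contains $t$ if some disjunct does, and contains $f$ if all disjuncts do.

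A subset of a poset is *countably directed* if each of its countable subsets has an upper bound in it. A set $U$ is *open* if it is upward closed and meets every countably directed set whose least upper bound lies in $U$.

**Definition 3.** Let $\mathcal F_\iota=\mathcal C_\iota=\mathbb N$, ordered by equality. For $\pi=\rho_1\to\cdots\to\rho_n\to o$:

- $\mathcal F_\pi$ consists of the $\preceq$-monotonic three-valued functions on $\prod_i\mathcal F_{\rho_i}$.
- $\mathcal C_\pi$ consists of the three-valued functions on $\prod_i\mathcal C_{\rho_i}$ whose true set and false set are open.

Both are ordered pointwise by $\preceq$, and we curry functions freely.

The hierarchy $\mathcal F$ is that of Charalambidis et al. (2018). We write $\mathcal H$ for either $\mathcal F$ or $\mathcal C$. Two predicates are *compatible* if their values clash at no argument. Two numbers are compatible if they are equal, and tuples are compared componentwise. Every pairwise compatible set of predicates has a least upper bound $\bigsqcup$, computed pointwise. We write $\bot$ for the everywhere undefined predicate.

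Expressions are evaluated in the usual way, with $\exists_\rho$ a disjunction over $\mathcal H_\rho$. Their values are monotonic in the values of variables and predicate constants.

**Lemma 1.** *Evaluation over $\mathcal C$ assigns to every expression an element of $\mathcal C$.*

An *atom* is a pair $(\mathsf p,\bar d)$ of a defined constant and a tuple of arguments. Call a set of atoms *admissible* if it is upward closed (for $\mathcal F$) or open (for $\mathcal C$). An interpretation of the defined constants is then a pair $(T,F)$ of disjoint admissible sets, consisting of its true and its false atoms. The consequence operator $\Psi$ assigns to $\mathsf p$ the value of $E_{\mathsf p}$. We write $\Psi^t(I)$ and $\Psi^f(I)$ for the true and false atoms of $\Psi(I)$.

Suppose $(T,F)\preceq\Psi(T,F)$. Its *revision* is $(T',F')$, where:

- $T'$ is the least fixpoint of $X\mapsto\Psi^t(X,F)$ on the complete lattice of admissible sets disjoint from $F$;
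- $F'$ is the greatest fixpoint of $Y\mapsto\Psi^f(T,Y)$ on the complete lattice of admissible sets disjoint from $T$.

We use the following facts from Charalambidis et al. (2018, Theorem 1 and Appendix C), who extend Denecker et al. (2004). The two operators map these lattices into themselves. Iterated revision from $(\emptyset,\emptyset)$, with unions at limits, gives an increasing sequence of interpretations that satisfy $I\preceq\Psi(I)$. The sequence ends in a fixpoint of revision, and hence of $\Psi$.

Their abstract result applies to both hierarchies. Its two lattices are the admissible sets and their complements, and its interlattice conditions hold because admissible sets are closed under unions. The final interpretation is the *well-founded model*. We denote it by $M_P$ over $\mathcal F$ and by $M^{\mathcal C}_P$ over $\mathcal C$.

We need a more flexible description of this model. It adapts level mappings (Hitzler and Wendt 2005) and well-founded inductions (Denecker and Vennekens 2007).

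**Definition 4.** A *derivation* is a family $(I_\alpha)$ of interpretations, indexed by a well-ordered set, such that:

1. every atom true in $I_\alpha$ is true in $\Psi(I_\beta)$ for some $\beta<\alpha$;
2. every atom false in $I_\alpha$ is false in $\Psi(I_\alpha)$.

**Proposition 1.** *Over either hierarchy, the well-founded model is the $\preceq$-greatest interpretation that occurs in a derivation.*

**Proposition 2.** *Over either hierarchy, the well-founded model is monotonic in the values of the built-ins. If $P$ mentions no constant defined by $Q$, then the model of $P\cup Q$ is obtained by first taking the model of $P$, and then that of $Q$ with the constants of $P$ as built-ins.*

Let $\mathcal L$ be one of the four languages. An element of $\mathcal F$ is *$\mathcal L$-definable* if it is a number or has the form $M_P(\mathsf p)$ with $P\in\mathcal L$. Write $Q[a]$ for the value of $\mathsf{obs}$ when $\mathsf h$ is a built-in with value $a$. By Proposition 2, this is the value obtained by placing in $Q$ any predicate that denotes $a$.

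**Definition 5.** Write $a\lesssim_{\mathcal L}b$ if $Q[a]\preceq Q[b]$ for all contexts $Q$ in $\mathcal L$. If also $b\lesssim_{\mathcal L}a$, then $a$ and $b$ are *interchangeable* in $\mathcal L$.

- The monotone semantics is *fully abstract* for $\mathcal L$ if $\lesssim_{\mathcal L}$ and $\preceq$ coincide on $\mathcal L$-definable predicates.
- The *context lemma* holds for $\mathcal L$ if, for $\mathcal L$-definable $a$ and $b$, we have $a\lesssim_{\mathcal L}b$ whenever $a(\bar d)\preceq b(\bar d)$ for all $\mathcal L$-definable $\bar d$.

By Proposition 2, $a\preceq b$ always implies $a\lesssim_{\mathcal L}b$.

## 5 Defining the Countable Predicates

The *step* $[\bar b\Rightarrow v]$ has value $v$ at all $\bar d\succeq\bar b$, and is undefined elsewhere.

**Definition 6.** Every number is *basic*. A predicate is basic if it is the least upper bound of countably many pairwise compatible steps $[\bar b\Rightarrow v]$ with $\bar b$ basic.

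**Lemma 2.** *In $\mathcal C$, steps with basic arguments belong to the hierarchy. Moreover, $a\preceq b$ holds in $\mathcal C$ if and only if $a(\bar d)\preceq b(\bar d)$ for all basic $\bar d$.*

Let $\Theta$ be a finite set of types closed under taking argument types. A *presentation* consists of a sequence $(b^\pi_n)_{n\in\mathbb N}$ and a three-valued table $v^\pi$ for each $\pi\in\Theta$, such that

$$b^\pi_n=\bigsqcup_{\bar m}\,[\,b_{\bar m}\Rightarrow v^\pi(n,\bar m)\,].$$

Here $b^\iota_n=n$, and $b_{\bar m}$ is the tuple of elements of the argument types with indices $\bar m$. Any finite set of basic elements occurs in a presentation: list the arguments of their steps, then the arguments of the steps of those, and so on.

**Proposition 3.** *For every presentation in $\mathcal F$ or $\mathcal C$ there is a database, arithmetical in the tables, with the following property. Each $b^\pi_n$ is the value of a closed expression without predicate quantifiers whose only predicate constants are $\mathsf u$ and those of the database.*

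## 6 Moving Derivations between Frames

We shall extract derivations from several structures and move them into $\mathcal F$ or $\mathcal C$. The following notion covers all the structures that we need.

**Definition 7.** A *frame* $K$ for a program $P$ has sets $K_\rho$ and application maps $K_{\rho\to\pi}\times K_\rho\to K_\pi$. Here $K_\iota=\mathbb N$, and $K_o$ is a set of truth values, possibly including $\{t,f\}$. Each built-in has a fixed value in $K$; for a database predicate, this value applies as the given relation.

The frame also gives a value $[\![E]\!]\eta\in K$ to every subexpression $E$ of $P$, under every assignment $\eta$ of elements of $K$ to its free variables and defined constants. We require that:

1. the usual clauses hold for variables, constants, terms, equations, application, connectives and $\exists_\iota$;
2. $([\![\lambda R.E]\!]\eta)(c)=[\![E]\!]\eta[R/c]$;
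3. for a subexpression $\exists_\pi R\,E$, there is an everywhere undefined $\bot\in K_\pi$. The value of this subexpression contains $f$ exactly when $[\![E]\!]\eta[R/\bot]$ does, and it contains $t$ only if some $[\![E]\!]\eta[R/c]$ does.

Both $\mathcal F$ and $\mathcal C$ are frames. The subframe *generated* by some elements is their closure, together with $\mathbb N$ and the built-ins, under application and evaluation. We use generated subframes only for programs without predicate quantifiers.

A *derivation in $K$* is as in Definition 4, with interpretations and arguments taken from $K$. An atom counts as true if its value contains $t$, and as false if its value contains $f$.

Between frames $K$ and $K'$ we define two logical relations, $\sqsubseteq$ and $\asymp$. Both are equality at type $\iota$. At type $o$, $\sqsubseteq$ is inclusion and $\asymp$ is absence of a clash. At other types, $c$ and $c'$ are related if $c(\bar b)$ and $c'(\bar b')$ are related for all componentwise related $\bar b$ in $K$ and $\bar b'$ in $K'$.

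Call $c'\in K'_\pi$ a *valid witness* if, in $K'$, the truth of $E$ at $R=c'$ always implies the truth of $\exists_\pi R\,E$. In $\mathcal F$ and $\mathcal C$ every element is a valid witness.

**Lemma 3.** *Under related assignments and built-ins, every subexpression of $P$ has related values. For $\sqsubseteq$ we assume here that, at each quantified predicate type, every element of $K$ is related to a valid witness in $K'$.*

We use $\asymp$ only between a frame and itself. A frame is *coherent* if $c\asymp c$ for all its elements. By induction on types, $\asymp$ is compatibility in $\mathcal F$ and in $\mathcal C$, so both are coherent.

**Lemma 4.** *Let $P\in\mathrm{HOL}_{db}$. Any two members of a derivation in a frame $K$ are related by $\asymp$. If $P\in\mathrm{HOL}^-_{db}$, and $K$ is generated by the values of the members of such a derivation together with some elements satisfying $c\asymp c$, then $K$ is coherent.*

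**Proposition 4 (Transfer).** *Let $K$ be a coherent frame for $P\in\mathrm{HOL}_{db}$. Let $\mathcal H=\mathcal F$, or let $\mathcal H=\mathcal C$ and $K$ be countable. Then*

$$e(n)=n,\qquad e(c)=\bigsqcup_{\bar b\text{ in }K}[\,e(\bar b)\Rightarrow c(\bar b)\,]$$

*defines a map $e:K\to\mathcal H$ that sends derivations to derivations. It satisfies $c(\bar b)\preceq e(c)(e(\bar b))$ and preserves the values of predicates of order 1. If $K$ is countable, every $e(c)$ is basic.*

**Lemma 5 (Testing).** *Let $P\cup Q\in\mathrm{HOL}_{db}$ result from placing a predicate with denotation $a$ in a context $Q$. Let $K$ be a coherent frame for this program, with a derivation in which $\mathsf{obs}$ receives a defined value $v$. Let $e:K\to\mathcal F$ be the transfer map, and let $b\in\mathcal F$ have the type of $a$. If $a(e(\bar c))\preceq b(e(\bar c))$ for all $\bar c$ in $K$, then $Q[b]=v$.*

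Let $\theta=\beth_\omega^+$, and let $H_\theta$ be the set of all sets of hereditary cardinality less than $\theta$. It contains our hierarchies.

**Lemma 6.** *Let $N$ be an elementary submodel of $H_\theta$ containing the database of $P\in\mathrm{HOL}_{db}$. Then $\mathcal F\cap N$ is a coherent frame, and $M_P$ occurs in a derivation in it. If $e_N$ is its transfer map into $\mathcal F$, then for all $\bar d$ in $\mathcal F\cap N$,*

$$M_P(\mathsf p)(\bar d)\preceq M_P(\mathsf p)(e_N(\bar d)).$$

## 7 A Four-Valued View of the Well-Founded Model

We want to reverse the inequality of Lemma 6. The obstacle is that revision considers only upward closed sets of false atoms that avoid $T$. This condition refers to all extensions of an argument, including extensions outside a given frame. With four truth values, the computation of the false atoms can instead start from the set of all atoms.

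Let $\mathcal G_\iota=\mathbb N$, let $\mathcal G_o$ consist of all four truth values, and let $\mathcal G_{\rho\to\pi}$ consist of *all* functions from $\mathcal G_\rho$ to $\mathcal G_\pi$. Let $\top$ be the predicate with constant value $\{t,f\}$. In $\mathcal G$, declare $\exists_\pi R\,E$ to contain $t$ if and only if $E$ does at $R=\top$, and to contain $f$ if and only if $E$ does at $R=\bot$. This makes $\mathcal G$ a frame in which $\top$ is a valid witness.

For a set $T$ of atoms over $\mathcal G$, let $U(T)$ be the final value of the decreasing sequence

$$Y_\gamma=\bigcap_{\delta<\gamma}\Psi^f(T,Y_\delta),$$

where $Y_0$ is the set of all atoms. Then put

$$T_\alpha=\bigcup_{\beta<\alpha}\Psi^t(W_\beta),\qquad W_\alpha=(T_\alpha,U(T_\alpha)).$$

The $T_\alpha$ increase, so the $W_\alpha$ reach a final value $W=(T_\infty,U(T_\infty))$. No monotonicity is needed to see that $U(T)\subseteq\Psi^f(T,U(T))$ and $\Psi^t(W)\subseteq T_\infty$. In particular, the $W_\alpha$ form a derivation in $\mathcal G$.

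Let $\mathrm{Th}$ be ZFC without the power set axiom, together with the statement that $V_{\omega+\omega}$ exists. A *set model* is either a transitive model of $\mathrm{Th}$ or an elementary submodel of $H_\theta$. A set model $N$ that contains the database has its own versions $\mathcal G^N$ and $W^N$ of the above objects. Its ordinals are well-ordered, so its stages form a derivation in the frame $\mathcal G^N$.

**Proposition 5.** *Let $P\in\mathrm{HOL}_{db}$, and let $N$ be a set model containing its database.*

1. *$M_P\sqsubseteq W^N$. If $\mathsf p$ has order 1, then $W^N(\mathsf p)$ never takes the value $\{t,f\}$.*
2. *If $P\in\mathrm{HOL}^-_{db}$, then $M_P$ and $W^N$ agree on predicates of order 1.*
3. *If $P\in\mathrm{HOL}^-_{db}$ and $N$ is an elementary submodel of $H_\theta$, then $M_P(\mathsf p)(e_N(\bar d))=M_P(\mathsf p)(\bar d)$ for every $\mathsf p$ and all $\bar d$ in $\mathcal F\cap N$.*

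The construction of $W$ can itself be programmed. Let $\mathcal S$ be the hierarchy of all two-valued functions over $\mathbb N$. Numbers and the two classical truth values *represent* themselves. A predicate $a\in\mathcal F$ represents $g\in\mathcal S$ if $a(\bar d)=g(\bar w)$ whenever $\bar d$ represents $\bar w$. This relation goes back to Platek (1966); compare also the exact elements of Pollaci et al. (2024). We call $g$ *programmable* if it is represented by an HOL⁻-definable element.

For predicate types $\pi_1,\ldots,\pi_m$, a *point* is an index $i$ together with a tuple of classical arguments for $\pi_i$. A tuple $g$ of classical functions $g_i:\pi_1\to\cdots\to\pi_m\to\pi_i$ acts on sets of points. Its *inflationary stages* are $X_\alpha=\bigcup_{\beta<\alpha}g(X_\beta)$. The *stage of a point* $w$ is the first $X_\alpha$ with $w\in g(X_\alpha)$, or the final stage if there is none.

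**Lemma 7.** *The programmable objects are closed under explicit definitions without predicate quantifiers. They include the functionals that map $g$ to its final stage and $(g,w)$ to the stage of $w$. They also include all $\Pi^1_1$ properties of numbers and of relations on $\mathbb N$.*

**Proposition 6.** *For every $P\in\mathrm{HOL}^-$ there is a countable coherent subframe $K$ of $\mathcal G$ such that $W$ occurs in a derivation in $K$, and the transfer map $e:K\to\mathcal F$ takes only HOL⁻-definable values.*

## 8 Full Abstraction and the Context Lemma

Our first theorem says that, for predicates without predicate quantifiers, every distinction made by the monotone semantics is observable.

**Theorem 1.** *Let $a$ and $b$ have the same predicate type, of any order.*

1. *If they are $\mathrm{HOL}^-_{db}$-definable, then $a\preceq b$ if and only if $a\lesssim b$ in $\mathrm{HOL}^-_{db}$.*
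2. *If they are HOL⁻-definable, then $a\preceq b$ if and only if $a\lesssim b$ in HOL.*

The second part involves only finite programs of the original language. For the whole language with databases, the countably continuous semantics makes exactly the observable distinctions.

**Theorem 2.** *For every $P\in\mathrm{HOL}_{db}$, the models $M_P$ and $M_P^{\mathcal C}$ agree on predicates of order 1. Moreover, let $a=M_P(\mathsf p)$ and $b=M_{P'}(\mathsf p')$ have the same type, where $P,P'\in\mathrm{HOL}_{db}$. The following are equivalent:*

1. *$a\lesssim b$ in $\mathrm{HOL}_{db}$;*
2. *$a(\bar d)\preceq b(\bar d)$ for all basic $\bar d$;*
3. *$M_P^{\mathcal C}(\mathsf p)\preceq M_{P'}^{\mathcal C}(\mathsf p')$.*

*If the type has order at most 3, they are also equivalent to $a\preceq b$.*

**Theorem 3.** *The context lemma holds at every type for HOL⁻, $\mathrm{HOL}^-_{db}$ and $\mathrm{HOL}_{db}$.*

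The last theorem supplies the negative entries of the table in the introduction.

**Theorem 4.**

1. *There are distinct HOL⁻-definable predicates of order 2 that agree on all HOL-definable arguments. They are interchangeable in HOL⁻, but not in HOL.*
2. *There are HOL programs defining predicates $p,q,r$ of order 4 that are interchangeable in $\mathrm{HOL}_{db}$. Their monotone denotations satisfy $p\neq q$, and they satisfy $p=r$ if and only if $2^{\aleph_0}=\aleph_1$.*
3. *For every $k\geq1$ there are distinct HOL-definable predicates that remain interchangeable when contexts may use arbitrary elements of $\mathcal F$ of order at most $k$ as built-ins.*

## 9 Related and Future Work

The context lemma is due to Milner (1977). Plotkin (1977) proved full abstraction for PCF with a parallel conditional by defining all finite elements. Proposition 3 is a countable version of his construction, including its use of pairwise separators. In PCF a single first-order addition suffices, whereas Theorem 4(3) rules out all additions of bounded order for the monotone semantics of HOL.

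Countable continuity has been used for countable nondeterminism (Plotkin 1982) and in the theory of countably based functionals (Hartley 1983). For positive higher-order programs, Charalambidis et al. (2013) use finite elements in a role similar to that of our basic ones. The program in Lemma 7 is a form of stage comparison (Moschovakis 1974; Kreutzer 2004). Four-valued consequence operators are surveyed by Fitting (2002), and Denecker et al. (2004) compare the three-valued and four-valued constructions over a fixed lattice. In Proposition 5 the two constructions have different sets of arguments at every higher type, which is why we need frames.

Full abstraction for first-order logic programs was studied by Gaifman and Shapiro (1989). For higher-order programs, Bogaerts et al. (2024) and Pollaci et al. (2024) propose semantics in which quantifiers range over exact objects. Charalambidis et al. (2025) determine the expressive power of the former on finite databases. Our results concern the original treatment of quantifiers, and condition 3 of Definition 7 depends on it. Charalambidis et al. (2026) study strong equivalence under an equilibrium semantics. That is a different semantics, and strong equivalence allows a context to add clauses. To our knowledge, neither full abstraction nor the context lemma had been settled for the monotone semantics.

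Several questions remain open. We have not constructed fully abstract semantics for HOL or HOL⁻ without databases. Contexts with databases of restricted complexity would give intermediate equivalences. It would also be interesting to know which entries of our table survive when quantifiers range only over exact objects.

## Appendix A: Proofs of Section 4

**Proof of Lemma 1.** We show by induction on $E$ that the pairs $(\eta,\bar d)$ at which $([\![E]\!]\eta)(\bar d)$ is true form an open set, and likewise for false.

For a variable or a constant, suppose $(\bigsqcup_i a_i)(\bigsqcup_i\bar d_i)=v$ is defined, where the family $(a_i,\bar d_i)$ is countably directed. Some $a_i$ has value $v$ at $\bigsqcup_i\bar d_i$, and hence at some $\bar d_j$. An upper bound of these two members gives the value $v$.

For an application, the induction hypothesis says that the value of the argument preserves countably directed least upper bounds, and we compose. Abstraction only moves a variable from $\eta$ to $\bar d$. Connectives and $\exists_\iota$ are covered because open sets are closed under arbitrary unions and countable intersections. Finally, the true set of $\exists_\pi R\,E$ is a union of open sets, and by monotonicity its false set is that of $E$ at $R=\bot$. ∎

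**Proof of Proposition 1.** We first show that members $I_\alpha$ and $J_\beta$ of any two derivations are compatible, by induction on $(\alpha,\beta)$. Suppose an atom is true in $I_\alpha$ and false in $J_\beta$. It is then true in $\Psi(I_{\alpha'})$ for some $\alpha'<\alpha$, and false in $\Psi(J_\beta)$. By induction $I_{\alpha'}$ and $J_\beta$ have an upper bound $L$, so the atom is both true and false in $\Psi(L)$. This is impossible, and the other case is symmetric.

Next we show that the well-founded model $M=(T,F)$ occurs in a derivation. Let $(T_\lambda,F_\lambda)$ be the sequence of revisions. After each $(T_\lambda,F_\lambda)$ insert the interpretations $(X_\xi,F_\lambda)$, where $X_0=T_\lambda$ and $X_{\xi+1}=\Psi^t(X_\xi,F_\lambda)$, with unions at limits. The $X_\xi$ increase, because $T_\lambda\subseteq\Psi^t(T_\lambda,F_\lambda)$. They stay inside the least fixpoint $T_{\lambda+1}$, because $T_\lambda\subseteq T_{\lambda+1}$. They therefore reach $T_{\lambda+1}$, and the enlarged sequence satisfies condition 1 of Definition 4. Condition 2 follows from $F_\lambda\subseteq\Psi^f(T_\lambda,F_\lambda)$ and monotonicity.

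Finally, we show by induction that $I_\alpha\preceq M$ in any derivation. A true atom of $I_\alpha$ is true in some $\Psi(I_\beta)\preceq\Psi(M)=M$. Let $Y$ be the false set of $I_\alpha$. It is disjoint from $T$ by the two preceding paragraphs. Thus $I_\alpha\preceq(T,Y)$, and so $Y\subseteq\Psi^f(T,Y)$. The Knaster–Tarski theorem gives $Y\subseteq F$. ∎

**Proof of Proposition 2.** We use Proposition 1 throughout. A derivation remains a derivation when the built-ins are increased, which proves the first claim.

A derivation for $P\cup Q$ restricts to one for $P$. A derivation for $P$ extends to one for $P\cup Q$ by giving the other constants the value $\bot$. So the two models agree on the constants of $P$.

By monotonicity, a derivation for $P\cup Q$ also restricts to one for $Q$ with the model of $P$ built in. Conversely, take such a derivation for $Q$ and adjoin the model of $P$ to each member. Placing the result after a derivation of that model gives a derivation for $P\cup Q$. ∎

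## Appendix B: Proofs of Section 5

**Proof of Lemma 2.** We prove two claims together by induction on types:

- the elements above a basic element form an open set;
- every element is the least upper bound of the countably directed set of basic elements below it.

The first claim at the argument types shows that steps with basic arguments belong to $\mathcal C$. If a basic predicate lies below the least upper bound of a countably directed set, each of its steps lies below some member. An upper bound of these countably many members lies above the predicate. This gives the first claim.

For the second, the basic elements below $a$ are closed under countable least upper bounds. If $a(\bar d)=v$ is defined, openness and the induction hypothesis give a basic $\bar b\preceq\bar d$ with $a(\bar b)=v$. Hence $[\bar b\Rightarrow v]\preceq a$, and this step has value $v$ at $\bar d$. The same observation proves the last assertion of the lemma. ∎

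**Proof of Proposition 3.** First enlarge each sequence so that it lists the least upper bounds of all its finite compatible subsets. Use codes of finite sets as indices, and list $\bot$ at the code of an incompatible set. For the listed elements we have:

- $x(\bar y)$ has the defined value $v$ if and only if some step of $x$ with value $v$ has its argument below $\bar y$;
- $x\preceq x'$ if and only if $v\preceq x'(\bar b)$ for every step $[\bar b\Rightarrow v]$ of $x$;
- $x$ and $x'$ are incompatible if and only if they have steps with compatible arguments and clashing values.

By induction on types, all these relations are arithmetical in the tables. We keep the notation $b_n$ for the enlarged sequences. For each type in $\Theta$, the database contains the relations $\mathsf T(n,\bar m)$ and $\mathsf F(n,\bar m)$, which say that $b_n(b_{\bar m})$ is true and false respectively.

By induction on types we define expressions $\mathrm{El}$, $\mathrm{Ab}$ and $\mathrm{Sep}$ such that:

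- (a) $\mathrm{El}\,n$ has value $b_n$;
- (b) $\mathrm{Ab}\,n\,R$ is true if and only if $b_n\preceq R$;
- (c) $\mathrm{Sep}\,n\,n'\,R$ is false if $b_{n'}\preceq R$, and is true if $b_n\preceq R$ and $b_n,b_{n'}$ are incompatible.

At type $\iota$ take $n$, $n\approx R$, and $(n\approx R)\ \wedge\sim(n\approx n')$ respectively. At a predicate type, write $R[\bar m]$ for $R\,(\mathrm{El}\,m_1)\cdots(\mathrm{El}\,m_l)$, and put

$$\mathrm{Ab}\,n\,R=\forall\bar m\,\big((\sim\mathsf T(n,\bar m)\vee R[\bar m])\wedge(\sim\mathsf F(n,\bar m)\ \vee\sim R[\bar m])\big),$$

$$\mathrm{Sep}\,n\,n'\,R=\exists\bar m\,\big((\mathsf T(n,\bar m)\wedge\mathsf F(n',\bar m)\wedge R[\bar m])\vee(\mathsf F(n,\bar m)\wedge\mathsf T(n',\bar m)\ \wedge\sim R[\bar m])\big).$$

Property (b) holds because the arguments of all steps of $b_n$ are listed. If $b_{n'}\preceq R$, every disjunct of $\mathrm{Sep}$ is false. If $b_n$ and $b_{n'}$ are incompatible, they clash at the least upper bound of two step arguments. That tuple is listed, and its disjunct is true when $b_n\preceq R$. This proves (c).

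Finally, put $\mathrm{El}\,n=\lambda\bar R.\,G\triangleright V$, where

$$G=\exists\bar m\,\Big((\mathsf T(n,\bar m)\vee\mathsf F(n,\bar m))\wedge\bigwedge_k\mathrm{Ab}\,m_k\,R_k\Big),$$

$$V=\exists\bar m\,\Big(\mathsf T(n,\bar m)\wedge\forall\bar m'\,\big(\sim\mathsf F(n,\bar m')\vee\bigvee_k\mathrm{Sep}\,m_k\,m'_k\,R_k\big)\Big).$$

The guard $G$ is true exactly when $b_n(\bar R)$ is defined.

Suppose $b_n(\bar R)$ is true, and choose $\bar m$ with $\mathsf T(n,\bar m)$ and $b_{\bar m}\preceq\bar R$. If $\mathsf F(n,\bar m')$ holds, then $b_{\bar m}$ and $b_{\bar m'}$ are incompatible in some coordinate. By (c), $V$ is true.

Suppose $b_n(\bar R)$ is false, and choose $\bar m'$ with $\mathsf F(n,\bar m')$ and $b_{\bar m'}\preceq\bar R$. By (c), this $\bar m'$ falsifies the universal statement for every $\bar m$, so $V$ is false. This proves (a). ∎

## Appendix C: Proofs of Section 6

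**Proof of Lemma 3.** Use induction on the expression. Application and abstraction follow from the definition of a logical relation. Negation and disjunctions over a common index set preserve both inclusion and absence of a clash.

Consider $\exists_\pi R\,E$ and the relation $\asymp$. If the expression is true on one side and false on the other, then $E$ is true at some $c$ on the first side and false at $\bot$ on the second. Since $c\asymp\bot$, this contradicts the induction hypothesis.

For $\sqsubseteq$, falsity is preserved because $\bot\sqsubseteq\bot$. Truth is preserved by passing from a witness in $K$ to a related valid witness in $K'$. ∎

**Proof of Lemma 4.** We show $I_\alpha\asymp I_\beta$ by induction on $(\alpha,\beta)$. Suppose $\bar b\asymp\bar b'$, $t\in I_\alpha(\mathsf p)(\bar b)$ and $f\in I_\beta(\mathsf p)(\bar b')$. Then $t\in\Psi(I_{\alpha'})(\mathsf p)(\bar b)$ for some $\alpha'<\alpha$, and $f\in\Psi(I_\beta)(\mathsf p)(\bar b')$. This contradicts the induction hypothesis and Lemma 3. The other case is symmetric.

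For the second claim, the elements with $c\asymp c$ include the generators, the numbers and the database relations. They are closed under application by definition, and under evaluation by Lemma 3. ∎

**Proof of Proposition 4.** We show by induction on types that $e$ is well defined and that

$$c\asymp c'\iff e(c)\text{ and }e(c')\text{ are compatible},\qquad c\sqsubseteq d\iff e(c)\preceq d.$$

Two steps are incompatible exactly when their arguments are compatible and their values clash. By the induction hypothesis, $c\asymp c'$ therefore says that every step in the definition of $e(c)$ is compatible with every step in that of $e(c')$. Taking $c'=c$ shows that $e(c)$ exists, and the general case is the first equivalence. If $K$ is countable, $e(c)$ is basic, and Lemma 2 ensures that the construction can be made in $\mathcal C$.

Similarly, $c\sqsubseteq d$ says that $c(\bar b)\preceq d(\bar x)$ whenever $e(\bar b)\preceq\bar x$. This means that all steps of $e(c)$ lie below $d$, which is the second equivalence. The inequality $c(\bar b)\preceq e(c)(e(\bar b))$ and the claim about order 1 are immediate.

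Let $(I_\alpha)$ be a derivation in $K$. We have $c\sqsubseteq e(c)$ for all $c$, and $e$ preserves the built-ins. So Lemma 3 gives $\Psi(I_\alpha)\sqsubseteq\Psi(e(I_\alpha))$.

If $(\mathsf p,\bar d)$ is true in $e(I_\alpha)$, then some $(\mathsf p,\bar b)$ with $\bar b\sqsubseteq\bar d$ is true in $I_\alpha$. It is therefore true in $\Psi(I_\beta)$ for some $\beta<\alpha$, and $(\mathsf p,\bar d)$ is true in $\Psi(e(I_\beta))$. False atoms are treated in the same way, with $\beta=\alpha$. ∎

**Proof of Lemma 5.** Let $(I_\alpha)$ be the derivation. By Propositions 4, 1 and 2, $e(I_\alpha(\mathsf h))\preceq a$. Thus, for all $\bar c$ in $K$,

$$I_\alpha(\mathsf h)(\bar c)\preceq a(e(\bar c))\preceq b(e(\bar c)).$$

So every step of $e(I_\alpha(\mathsf h))$ lies below $b$, and $e(I_\alpha(\mathsf h))\preceq b$. By monotonicity, the restriction of $(e(I_\alpha))$ to the constants defined by $Q$ is a derivation for $Q$ with $\mathsf h$ interpreted as $b$. It gives $\mathsf{obs}$ the value $v$, and Proposition 1 applies. ∎

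**Proof of Lemma 6.** The set $N$ contains every number and is closed under application and evaluation. By elementarity it contains $\bot$ and a witness for each true existential expression with parameters in $N$. Thus $\mathcal F\cap N$ is a frame. Also by elementarity, its relation $\asymp$ is the restriction of that of $\mathcal F$, so it is coherent.

Choose in $N$ a derivation $(I_\alpha)$ whose last member is $M_P$. For an index and an atom in $N$, the smaller index required by Definition 4 can be found in $N$. So $(I_\alpha)_{\alpha\in N}$ is a derivation in $\mathcal F\cap N$. Propositions 4 and 1 give $e_N(M_P(\mathsf p))\preceq M_P(\mathsf p)$, and the inequality follows. ∎

## Appendix D: Proofs of Section 7

**Proof of Proposition 5.**

*Statement 1.* The objects $W$, $T_\infty$ and the sequence $Y_\gamma$ for $T_\infty$ are taken in $N$. Let $(I_\alpha)$ be a derivation in $\mathcal F$. We show $I_\alpha\sqsubseteq W$ by induction on $\alpha$. Lemma 3 applies because $d\sqsubseteq\top$ for every predicate $d$.

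Let $\bar d\sqsubseteq\bar x$. If $(\mathsf p,\bar d)$ is true in $I_\alpha$, it is true in $\Psi(I_\beta)$ for some $\beta<\alpha$. Hence $(\mathsf p,\bar x)\in\Psi^t(W)\subseteq T_\infty$.

We now show $I_\alpha\sqsubseteq(T_\infty,Y_\gamma)$ by a second induction, on the ordinals $\gamma$ of $N$. If $(\mathsf p,\bar d)$ is false in $I_\alpha$, it is false in $\Psi(I_\alpha)$. So $(\mathsf p,\bar x)\in\Psi^f(T_\infty,Y_\delta)$ for every $\delta<\gamma$ in $N$, which means that $(\mathsf p,\bar x)\in Y_\gamma$. The final $Y_\gamma$ gives $I_\alpha\sqsubseteq W$.

Thus $M_P\sqsubseteq W^N$. Lemma 4 gives $W^N\asymp W^N$, which excludes the value $\{t,f\}$ at order 1.

*Statement 2.* The subframe of $\mathcal G^N$ generated by the stages is coherent by Lemma 4. By Propositions 4 and 1, $W^N(\mathsf p)\preceq M_P(\mathsf p)$ at order 1. Statement 1 gives the converse.

*Statement 3.* Write $\sqsubseteq$ for the relation between $\mathcal F$ and $\mathcal G$, and $\sqsubseteq_N$ for the relation between $\mathcal F$ and $\mathcal G\cap N$. For $d\in\mathcal F$ define $\hat d\in\mathcal G$ by $\hat n=n$ and

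$$\hat d(\bar x)=\bigcup\{d(\bar y):\bar y\sqsubseteq\bar x\}.$$

Clearly $d\sqsubseteq\hat d$. Let $K$ be the subframe of $\mathcal G$ generated by all the $\hat d$ and the values of all the stages $W_\alpha$. We proceed in three steps.

*Step 1: $K$ is coherent.* By Lemma 4 it suffices to show $\hat d\asymp\hat d$ in $K$, which we do by induction on types. Let $\bar x\asymp\bar x'$, $\bar y\sqsubseteq\bar x$ and $\bar y'\sqsubseteq\bar x'$. For a predicate coordinate $k$ and any $\bar z$ in $\mathcal F$,

$$y_k(\bar z)\subseteq x_k(\hat{\bar z}),\qquad y'_k(\bar z)\subseteq x'_k(\hat{\bar z}).$$

The right-hand sides do not clash, since $\hat{\bar z}\asymp\hat{\bar z}$ by induction. So $\bar y$ and $\bar y'$ are compatible, and $d(\bar y)$ and $d(\bar y')$ do not clash.

*Step 2: the transfer map $e:K\to\mathcal F$ satisfies $e(\hat d)\preceq d$.* Use induction on types. At a predicate argument type of $d$, the relation $y\sqsubseteq x$ with $x\in K$ implies $y\preceq e(x)$, because

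$$y(\bar z)\subseteq x(\hat{\bar z})\subseteq e(x)(e(\hat{\bar z}))\subseteq e(x)(\bar z).$$

Hence $\hat d(\bar x)\subseteq d(e(\bar x))$ for all $\bar x$ in $K$, so every step of $e(\hat d)$ lies below $d$.

Since $e(W)\preceq M_P$ by Propositions 4 and 1, we obtain

$$W(\mathsf p)(\hat{\bar d})\subseteq e(W(\mathsf p))(e(\hat{\bar d}))\subseteq M_P(\mathsf p)(\bar d).\tag{1}$$

*Step 3: for $y\in\mathcal F\cap N$ and $x\in\mathcal G\cap N$, we have $y\sqsubseteq x$ if and only if $e_N(y)\sqsubseteq_N x$.* Again use induction on types.

Suppose $y\sqsubseteq x$ and $\bar w\sqsubseteq_N\bar x'$. A defined value of $e_N(y)(\bar w)$ equals $y(\bar y')$ for some $\bar y'$ in $N$ with $e_N(\bar y')\preceq\bar w$. Then $e_N(\bar y')\sqsubseteq_N\bar x'$, so $\bar y'\sqsubseteq\bar x'$ by induction. Therefore $y(\bar y')\subseteq x(\bar x')$, as required.

Conversely, suppose $e_N(y)\sqsubseteq_N x$. For $\bar y'\sqsubseteq\bar x'$ in $N$, the induction hypothesis gives

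$$y(\bar y')\subseteq e_N(y)(e_N(\bar y'))\subseteq x(\bar x').$$

By elementarity, $y\sqsubseteq x$.

Now let $\bar d$ lie in $N$. Then $\hat{\bar d}$ lies in $N$, and Step 3 gives $e_N(\bar d)\sqsubseteq_N\hat{\bar d}$. Statement 1 and (1) yield

$$M_P(\mathsf p)(e_N(\bar d))\subseteq W(\mathsf p)(\hat{\bar d})\subseteq M_P(\mathsf p)(\bar d).$$

Lemma 6 gives the reverse inclusion. ∎

**Proof of Lemma 7.** Representation is preserved by going up in $\preceq$. By induction on types, every classical object has a representative, and no element represents two objects. For existence, take the least upper bound of the steps $[\bar d\Rightarrow g(\bar w)]$ with $\bar d$ representing $\bar w$. These are compatible by uniqueness at the argument types. Uniqueness in turn follows from existence at the argument types.

Closure under explicit definitions follows by induction on the defining expression, together with Proposition 2.

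For inflationary stages, choose an ordinal $\kappa$ by which the stages have stopped growing for every $g$ of the given types. Let $|w|$ be the least $\alpha$ with $w\in g(X_\alpha)$, and let it be $\kappa$ if there is none. Then $X_\alpha=\{w:|w|<\alpha\}$ for $\alpha\le\kappa$. For $1\le i,j\le m$ take the clauses

$$\mathsf{lt}_{ij}\leftarrow\lambda\bar G.\lambda\bar W.\lambda\bar Z.\ (G_i\,B_1\cdots B_m\,\bar W)\ \wedge\sim(G_j\,B_1\cdots B_m\,\bar Z),$$

where $B_k$ abbreviates $\lambda\bar V.(\mathsf{lt}_{ki}\,\bar G\,\bar V\,\bar W)\wedge(\mathsf{lt}_{kj}\,\bar G\,\bar V\,\bar Z)$.

Call an atom *exact* if its arguments represent some $g,w,z$. Its *level* is $\min(|w|,|z|)$. Its *correct value* is true if $|w|<|z|$, and false otherwise. For $\alpha\le\kappa$, let $I_\alpha$ give the correct value to the exact atoms of level less than $\alpha$, and to those of level $\alpha$ whose correct value is false. All other atoms are undefined. By the first paragraph, the $I_\alpha$ are interpretations.

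Evaluate under $I_\alpha$ the body for an exact atom of level $\alpha$. For a point $v$ with $|v|<\alpha$, both conjuncts of $B_k$ are true. If $|v|\ge\alpha$, the conjunct that compares $v$ with a point of rank $\alpha$ is false. So $B_1,\ldots,B_m$ represent $X_\alpha$, and the body has the classical value of

$$w\in g(X_\alpha)\ \text{ and }\ z\notin g(X_\alpha).$$

This is the correct value, including when $\alpha=\kappa$. It follows that $(I_\alpha)_{\alpha\le\kappa}$ is a derivation. No atom of level $\kappa$ has the correct value true, so $I_\kappa$ decides all exact atoms.

By Proposition 1, the relation $|w|<|z|$ is programmable. The stage of $w$ is $\{v:|v|<|w|\}$, and $w$ belongs to the final stage if and only if it belongs to the image of its own stage under $g$.

Finally, the graphs of addition and multiplication are inductive, so arithmetical properties are programmable. By Kleene's normal form, a $\Pi^1_1$ property says that a tree computable in its parameters is well-founded. This holds if and only if the root enters the induction that adds a node once all its children have been added. ∎

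**Proof of Proposition 6.** Put $\iota^*=\iota$, $o^*=o\to o$ and $(\rho\to\pi)^*=\rho^*\to\pi^*$. Identifying a subset of $\{t,f\}$ with its characteristic function identifies $\mathcal G_\rho$ with $\mathcal S_{\rho^*}$. The four-valued operations then have classical explicit definitions. For example, the negation of $v$ is $\lambda B.\,v(\sim B)$, and the disjunction of a sequence $(v\,n)_n$ is

$$\lambda B.\,(B\wedge\exists n\ v\,n\,B)\vee(\sim B\wedge\forall n\ v\,n\,B).$$

So evaluation in $\mathcal G$ of each subexpression of $P$ is programmable, as a function of the assignment.

The complements of the $Y_\gamma$ are inflationary stages, with $T$ as a parameter. Hence $U$ is programmable by Lemma 7. The $T_\alpha$ are the inflationary stages of $T\mapsto\Psi^t(T,U(T))$, so $W$ is programmable too. For an atom $x$, let $W_x$ be the first $W_\alpha$ with $x\in\Psi^t(W_\alpha)$, and let it be $W$ if there is none. By the same lemma, $W_x(\mathsf p)$ is programmable as a function of the arguments of $x$.

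Let $K$ be the least subframe that contains the values of $W$, and contains the values of $W_x$ whenever the arguments of $x$ lie in $K$. These $W_x$ and $W$, ordered by stage, form a derivation in $K$. Indeed, an atom $y$ over $K$ that is true in one of them is true in $\Psi(W_y)$, and $W_y$ comes earlier. By Lemma 4, $K$ is coherent.

The frame $K$ is generated from $\mathbb N$ by finitely many programmable operations between finitely many types. Its predicates are therefore the values of finite terms over these operations. Number these terms computably, giving subterms smaller numbers. For each predicate type involved, define

$$\mathsf{val}_\pi\leftarrow\lambda N.\lambda\bar V.\ \bigvee_{\mathsf{op}}\exists N_1\cdots\exists N_k\,\big(\mathsf{code}_{\mathsf{op}}\,N\,N_1\cdots N_k\ \wedge\ \mathsf{op}\,A_1\cdots A_k\,\bar V\big).$$

The disjunction ranges over representatives of the operations with result type $\pi^*$. The computable relation $\mathsf{code}_{\mathsf{op}}$ says that $N$ codes the well-typed term with that operation and those arguments. The expression $A_i$ is $N_i$ for an individual argument, and $\mathsf{val}\,N_i$ otherwise.

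At a code $n$, the relation $\mathsf{code}_{\mathsf{op}}$ makes all instances but one false. Since the well-founded model is a fixpoint, induction on $n$ shows that $\mathsf{val}_\pi\,n$ represents the value $c_n$ of term $n$. Thus the tables $v^\pi(n,\bar m)=c_n(c_{\bar m})$ are programmable; we give them the value *undef* at non-codes.

These are the tables of a presentation with $b_n=e(c_n)$ at codes and $b_n=\bot$ elsewhere. The database of Proposition 3 is arithmetical in them, and so it is programmable. A programmable relation of order 1 is itself HOL⁻-definable. Replacing the database by these definitions shows that every $e(c_n)$ is HOL⁻-definable. ∎

## Appendix E: Proofs of Section 8

**Proof of Theorem 1.** The forward implications follow from Proposition 2. For the converses, suppose that $a(\bar d)=v$ is defined and $b(\bar d)\ne v$.

*Statement 1.* Take a countable elementary submodel $N$ of $H_\theta$ that contains $\bar d$ and both databases. By Proposition 5(3), $a(e_N(\bar d))=v$ and $b(e_N(\bar d))\ne v$. The tuple $e_N(\bar d)$ is basic. By Proposition 3 it is the value of expressions $\bar E$ over $\mathsf u$ and a database. The context $\mathsf{obs}\leftarrow\mathsf h\,\bar E$ shows that $a\not\lesssim b$.

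*Statement 2.* Keep $\bar E$ fixed and let its database $\bar Z$ vary. Let $S$ be the set of all $\bar Z$ for which $a$ has value $v$ at $\bar E$ and $b$ does not. We have just seen that $S$ is nonempty.

By Proposition 5(2), these two values can be read from the four-valued construction in any countable transitive model of $\mathrm{Th}$ that contains $\bar Z$. Such a model always exists, as the collapse of a countable elementary submodel of $H_\theta$. Hence $S$ is $\Sigma^1_2$, so it is the projection of a nonempty $\Pi^1_1$ set of tuples $(\bar Z,Y)$.

By the Novikov–Kondo–Addison theorem, every nonempty $\Pi^1_1$ set of reals has a member whose singleton is $\Pi^1_1$ (Moschovakis 2009, Section 4E). By Lemma 7, membership in such a singleton is represented by a definable predicate $\mathsf{sing}$. Consider the HOL context

$$\mathsf{obs}\leftarrow\exists\bar Z\,\exists Y\,\Big(\bigwedge_i\mathrm{total}(Z_i)\wedge\mathrm{total}(Y)\wedge\mathsf{sing}\,\bar Z\,Y\wedge\mathsf h\,\bar E\Big),$$

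where the last conjunct is negated if $v$ is false. Exactly one tuple makes the other conjuncts true, and its $\bar Z$ belongs to $S$. So $\mathsf{obs}$ is true for $a$ and is not true for $b$. ∎

**Proof of Theorem 2.** Apply Propositions 4 and 1 to the frame $\mathcal C$ with target $\mathcal F$. At order 1 this gives $M_P^{\mathcal C}(\mathsf p)\preceq M_P(\mathsf p)$. Applying them to a countable frame $\mathcal F\cap N$ from Lemma 6, with target $\mathcal C$, gives the converse. In particular, the two semantics make the same observations.

*(1) implies (2).* By Proposition 3 in $\mathcal F$, application to a basic tuple is a context.

*(2) implies (1).* Suppose $Q[a]=v$ is defined. Apply Lemma 6 to $P\cup Q$ with $N$ countable. All values of $e_N$ are basic, so Lemma 5 gives $Q[b]=v$.

*(3) implies (1).* Use Proposition 2 in $\mathcal C$ and the agreement of observations.

*(1) implies (3).* By Proposition 3 in $\mathcal C$ and the agreement of observations, the required inequality holds at every basic tuple of $\mathcal C$. Lemma 2 extends it to all tuples.

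Finally, suppose the type has order at most 3 and (2) holds. Given $\bar d$, take a countable $N$ as in Lemma 6 that contains it. The map $e_N$ fixes the elements of order at most 1, so $e_N(d)\preceq d$ for $d$ of order at most 2. Therefore

$$a(\bar d)\preceq a(e_N(\bar d))\preceq b(e_N(\bar d))\preceq b(\bar d).$$

Conversely, $a\preceq b$ trivially implies (2). ∎

**Proof of Theorem 3.** With databases, all basic elements are definable without predicate quantifiers. So the claims for $\mathrm{HOL}_{db}$ and $\mathrm{HOL}^-_{db}$ follow from the implication from (2) to (1) in Theorem 2.

For HOL⁻, suppose $a(\bar d)\preceq b(\bar d)$ for all definable $\bar d$, and suppose $Q[a]=v$ is defined. Place a program for $a$ in $Q$, and take the frame $K$ that Proposition 6 gives for the resulting program. By Proposition 5(2), with $N=H_\theta$, we have $W(\mathsf{obs})=v$. Every $e(\bar c)$ is definable, so Lemma 5 gives $Q[b]=v$. ∎

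**Proof of Theorem 4.**

*Statement 1.* The property "$(\mathbb N,X)$ is a well-founded model of $\mathrm{Th}$" of a binary relation $X$ is $\Pi^1_1$. Let $\mathsf{mod}$ represent it, and put

$$a=\lambda X.\,(\mathrm{total}(X)\wedge\mathsf{mod}\,X)\vee\mathsf u,\qquad b=\lambda X.\,\mathsf u.$$

Countable elementary submodels of $H_\theta$ show that $a$ is true somewhere. So $a\neq b$, and the HOL context $\mathsf{obs}\leftarrow\exists X\,(\mathsf h\,X)$ distinguishes them.

Suppose $a(X)$ is true for an HOL-definable $X=M_P(\mathsf p)$. Then $X$ is two-valued, and $(\mathbb N,X)$ is isomorphic to a transitive model $N$ of $\mathrm{Th}$. By Proposition 5(1), $X$ coincides with $W^N(\mathsf p)$, so $X\in N$. The model $N$ can form the Mostowski collapse of $(\mathbb N,X)$, which is $N$ itself. Thus $N\in N$, a contradiction.

Hence $a$ and $b$ agree on all HOL-definable arguments. By Theorem 3 they are interchangeable in HOL⁻.

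*Statement 2.* By Lemma 7 there are definable predicates $\mathsf{wo}$ and $\mathsf{shorter}$ with the following properties. The atom $\mathsf{wo}\,R$ is true exactly when $R$ is a two-valued well-ordering of $\mathbb N$. On such orderings, $\mathsf{shorter}\,R'\,R$ is two-valued and says that $R'$ has smaller order type. For the latter we use the $\Pi^1_1$ property that there is no order embedding of $R$ into $R'$.

With $\mathsf{tot}$ as in Section 2, define

$$\begin{array}{l}
\mathsf{ord}\leftarrow\lambda R.\lambda R'.\ \mathsf{wo}\,R'\ \triangleright\ \mathsf{shorter}\,R'\,R\\[2pt]
\mathsf{rows}\leftarrow\lambda Y.\lambda X.\ \big(\exists I\,\forall N\,(X\,N\leftrightarrow Y\,I\,N)\big)\vee\mathsf u\\[2pt]
\mathsf{image}\leftarrow\lambda H.\lambda X.\ \big(\exists R\,(\mathsf{wo}\,R\wedge\forall N\,(X\,N\leftrightarrow H\,(\mathsf{ord}\,R)\,N))\big)\vee\mathsf u\\[2pt]
p\leftarrow\lambda B.\ (B\ \mathsf{tot})\vee\mathsf u\\[2pt]
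q\leftarrow\lambda B.\ (\exists Y\ B\,(\mathsf{rows}\,Y))\vee\mathsf u\\[2pt]
r\leftarrow\lambda B.\ (\exists H\ B\,(\mathsf{image}\,H))\vee\mathsf u
\end{array}$$

Here $X$ has type $\iota\to o$ and $I$ has type $\iota$, so $p$, $q$ and $r$ have order 4. Identify an element below $\mathsf{tot}$ with the set of two-valued relations at which it is true. The values of $\mathsf{rows}\,Y$ are then exactly the countable sets.

For a well-ordering $R$, the element $\mathsf{ord}\,R$ depends only on the order type of $R$. Distinct order types give incompatible elements, since they clash at an ordering of the smaller type. There are $\aleph_1$ such order types, and a monotonic $H$ may be prescribed arbitrarily on pairwise incompatible elements. So the values of $\mathsf{image}\,H$ are exactly the sets of cardinality at most $\aleph_1$. In particular, $q\preceq r\preceq p$.

Suppose $B$ is basic and $p(B)$ is true. Then $B$ is true at a basic element below $\mathsf{tot}$. Such an element is a countable set, so $q(B)$ is true. None of $p,q,r$ is ever false. They therefore agree on basic arguments, and by Theorem 2 they are interchangeable in $\mathrm{HOL}_{db}$.

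At $B=[\mathsf{tot}\Rightarrow\mathit{true}]$, however, $p$ is true and $q$ is undefined. At this argument $r$ is true exactly when $\mathsf{image}\,H=\mathsf{tot}$ for some $H$, that is, when $2^{\aleph_0}=\aleph_1$. In that case the same $H$ shows that $r=p$ everywhere.

*Statement 3.* Let $\kappa=\beth_k$. There are at most $\kappa$ elements of $\mathcal F$ of order at most $k$. Representatives of distinct classical objects are incompatible. We can therefore choose a type $\tau$ with at least $\kappa$ pairwise incompatible elements, and a predicate type $\sigma$ with more than $|\mathcal F_\tau|$ pairwise incompatible elements.

The greatest lower bound for $\preceq$ is defined at type $o$ by

$$x\sqcap y=(x\wedge y)\vee(x\wedge\mathsf u)\vee(y\wedge\mathsf u),$$

and pointwise at type $\sigma$. For $A:\sigma\to o$ and $H:\tau\to\sigma$ put

$$A^+=\lambda X.\,A\,X\vee\mathsf u,\qquad A_H=\lambda X.\,\big(\exists_\tau J\ A\,(X\sqcap H\,J)\big)\vee\mathsf u.$$

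Define

$$a=\lambda A.\lambda B.\ B\,A^+\vee\mathsf u,\qquad b=\lambda A.\lambda B.\ (\exists H\ B\,A_H)\vee\mathsf u.$$

Since $A_H\preceq A^+$, we have $b\preceq a$.

To see that $a\ne b$, take a pairwise incompatible set $S\subseteq\mathcal F_\sigma$ of cardinality greater than $|\mathcal F_\tau|$. Let $A$ be true above members of $S$ and undefined elsewhere, and let $B=[A\Rightarrow\mathit{true}]$. Then $a(A,B)$ is true. If $A_H$ is true at $X\in S$, then $X\preceq H(J)$ for some $J$. Each $H(J)$ lies above at most one member of $S$, so $A_H$ is not true on all of $S$. Hence $b(A,B)$ is undefined.

Now let $Q$ be a context with built-ins of order at most $k$, and suppose $Q[a]=v$ is defined. Take an elementary submodel $N$ of $H_\theta$ of cardinality $\kappa$ that contains every element of $\mathcal F$ of order at most $k$. By induction on types, $e_N$ fixes all these elements. The proofs of Proposition 4 and of Lemmas 5 and 6 use only that the built-ins belong to the frame and are preserved by the transfer map. They therefore apply here, and it remains to show that $a\preceq b$ at arguments in the range of $e_N$.

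Suppose $a(A,B)$ is true at such arguments. Then $B$ is true at some $A_0\preceq A^+$ in the range of $e_N$. This $A_0$ is the least upper bound of at most $\kappa$ steps $[X_i\Rightarrow\mathit{true}]$, and each $A(X_i)$ is true. Choose pairwise incompatible $J_i\in\mathcal F_\tau$. Let $H(J)=X_i$ when $J\succeq J_i$, and let $H(J)=\bot$ otherwise. Then $A_H(X_i)$ is true for every $i$, so $A_0\preceq A_H$ and $b(A,B)$ is true.

Since $a$ is never false, Lemma 5 gives $Q[b]=v$. Together with $b\preceq a$, this shows that $Q[a]=Q[b]$ for all such contexts. ∎
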